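# Attributed graph clustering matches supervised statistical-query learning in sparse full-rank block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributed graph clustering tries to do without labels what node classification does with them. We show that it can, in the degree-corrected stochastic block model with bounded average degree and an invertible block matrix. The number of classes is fixed, the degree parameters are bounded above and below, and the feature distributions are arbitrary.

We convert any supervised statistical-query learner of local classifiers, such as error-tolerant gradient descent on a graph neural network, into an algorithm that sees one unlabelled graph. The algorithm reaches the learner's class-balanced accuracy on non-isolated nodes, up to $\varepsilon$. At fixed depth the overhead is polynomial, with an exponent depending on the number of classes and the conditioning of the model. No homophily, seed classifier or separation between classes is needed. For Euclidean features of fixed dimension, a single algorithm therefore converges to the Bayes-optimal local accuracy in every such model.

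Invertibility is the exact condition: for every singular block matrix without zero rows, there are models of small average degree in which local classifiers cannot be learned without labels. Finally, we give a label-free log-determinant modularity loss whose gradient descent iterates converge, on large graphs, to those of a supervised loss.

## 1 Introduction

Clustering an attributed graph means grouping its nodes from the edges and node features alone. Recent methods train a graph neural network (GNN) on an unsupervised loss and compare its output with hidden labels. Bhatia et al. (2024) build such a loss from modularity, feature smoothness and the log-determinant of a coarsened Laplacian. They support it with a consistency statement under the degree-corrected stochastic block model (DC-SBM).

That statement concerns graphs whose average degree tends to infinity, and it treats the features as constants. The main benchmarks, Cora, CiteSeer and PubMed, have average degree between 2 and 5. At such densities the features matter, and a positive error rate is generally unavoidable. The relevant question is then whether a method trained without labels can be as accurate as one trained with them.

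A neighbour's class is a noisy copy of a node's own class, which suggests using neighbours as teachers. However, the noise matrix is unknown and may be heterophilic. The neighbour's class is also hidden, and is visible only through the features we are trying to understand.

We resolve this by walking farther from the node. A non-backtracking walk applies the same noise matrix repeatedly, so its endpoints can be extrapolated back to *length zero*. A fixed signed combination of these endpoints behaves like an independent node of the same class. Its coefficients do not depend on the noise matrix or the features.

**Key Contributions.** The positive results assume a fixed number of classes, an invertible block matrix, and degree parameters bounded above and below.

- We remove the labels from any statistical-query learner of local classifiers, keeping its class-balanced accuracy on non-isolated nodes (Theorem 1). This works at every positive constant average degree, even without a giant component.
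- We compete with the best member of any finite family of local classifiers, using a number of nodes logarithmic in the size of the family (Theorem 2).
- For Euclidean features, we give one algorithm that attains the Bayes-optimal local accuracy knowing only the number of classes (Theorem 3).
- We prove that the conversion fails for every singular block matrix without zero rows, in suitable models of small average degree (Theorem 4).
- We show that the log-determinant of a leave-one-edge-out coarsened *modularity* matrix is asymptotically a supervised loss (Theorem 5).

**Notations.** The graph $G$ has $p$ nodes, $e$ edges and $k\ge2$ classes. We write $[k]=\{1,\dots,k\}$ and $J=\frac1k\mathbf 1_{k\times k}$. Distances between vectors are in the maximum norm unless marked otherwise. The letter $\kappa$ denotes a computable constant depending only on $k$ and the parameter $\Lambda$ of Definition 1. It may change from line to line.

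## 2 Related Works

**Clustering via Modularity and Coarsening.** Tsitsulin et al. (2023) train GNNs on modularity, and Bhatia et al. (2024) combine modularity with featured coarsening. The underlying consistency theory (Zhao et al., 2012) needs diverging degrees. It does not compare a trained network with its supervised counterpart.

**Sparse Attributed Block Models.** Deshpande et al. (2018) and Lu & Sen (2023) study detection thresholds for two classes with Gaussian features. Baranwal et al. (2023) describe the optimal local classifier in terms of the true model parameters. For two symmetric classes with noisy labels as features, local methods are optimal among all estimators, as conjectured by Mossel & Xu (2016) and proved by Yu & Polyanskiy (2024). We instead learn the classifier without labels or a model for the features.

**Learning from Independent Views.** The closest result is the co-training theorem of Blum & Mitchell (1998), combined with the noise tolerance of statistical queries (Kearns, 1998). It assumes two classes, two conditionally independent views of the same label, and a weakly useful initial predictor. Balcan & Blum (2010) dispense with that predictor for linear separators. Steinhardt & Liang (2016) estimate multiclass risks from three views whose conditional mean matrices have full rank. Alexandrovich et al. (2016) identify hidden Markov models with an invertible transition matrix and distinct emission laws. Our conversion covers every statistical-query learner and every fixed $k$, with no initial predictor and no condition on the feature laws.

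**Borrowed Techniques.** Extrapolating in powers of a known misclassification matrix is the idea of Küchenhoff et al. (2006). Our moment step follows work on mixtures (Rabani et al., 2014; Wu & Yang, 2020). Xu et al. (2019) and Kong (2020) used determinants to factor out an unknown noise matrix. Non-backtracking GNNs appear in Chen et al. (2019) and Park et al. (2023).

## 3 Background

### 3.1 The Sparse Attributed DC-SBM

Each node $i$ independently draws a class, a degree parameter and a feature, $(y_i,t_i,x_i)\sim\Pi$. Features take values in a standard Borel space. Given these triples, each pair $ij$ is independently an edge with probability $t_it_jP_{y_iy_j}/p$, where $P$ is symmetric and nonnegative. Only the edges and features are observed.

**Definition 1.** For $\Lambda\ge2$, the model is *$\Lambda$-regular* if every class has probability at least $1/\Lambda$, and both $t$ and the singular values of $P$ lie in $[1/\Lambda,\Lambda]$.

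Put
$$
\nu_a=\mathbb E[t\,\mathbb 1\{y=a\}],\qquad d_a=\sum_bP_{ab}\nu_b,\qquad K_{ab}=P_{ab}\nu_b/d_a .
$$
The neighbourhood of a node converges to a random tree $T$. Its root has law $\Pi$. The children of a node $(y,t,x)$ form a Poisson process with intensity $tt'P_{yy'}\,\Pi(dy',dt',dx')$. When $T$ is the argument of a function, only its shape and features are retained. We write $y,t,D$ for the class, degree parameter and degree of its root.

Call the subtree rooted at a child a *branch*. A node of class $a$ has a Poisson$(td_a)$ number of independent branches. Each is rooted in class $b$ with probability $K_{ab}$, and then has the law $\mu_b$ given by
$$
\mu_b(g)=\mathbb E[t\,g(T)\,\mathbb 1\{y=b\}]/\nu_b .
$$
Thus the branches of a class-$a$ node are i.i.d. with law $\bar\mu_a=\sum_bK_{ab}\mu_b$, whatever its $t$, $x$ and degree. In a $\Lambda$-regular model, all the Poisson means lie in $[\Lambda^{-4},\Lambda^3]$.

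A function has *depth $L$* if it is a measurable, isomorphism-invariant function of the rooted attributed ball of radius $L$. The output of a message-passing GNN at a node is such a function. We take $L\ge1$.

**Lemma 1.** *Suppose $tt'P_{ab}\le\Delta$ always, with $\Delta\ge2$. Let $\mathcal G$ be a finite family of $[0,1]$-valued functions of depth $\ell$, which may also depend on the root's class. Let $0<\delta\le\frac12$ and $p\ge(\Delta^{\ell+1}/\delta)^{c_0}\log(2|\mathcal G|)$, where $c_0$ is an absolute constant. With probability at least $1-\delta$, the average of every $g\in\mathcal G$ over the nodes of $G$ is within $\delta$ of its expectation on $T$.*

The proof is in Appendix A.

### 3.2 Supervised Learning on Graphs

We work with non-isolated nodes, and set
$$
\pi_a=\Pr(y=a\mid D\ge1),\qquad m_a(g)=\mathbb E[g(T)\mid y=a,\ D\ge1].
$$
A *classifier* $h$ is a $[k]$-valued function of finite depth. Its class-balanced accuracy, up to renaming clusters, is
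$$
\operatorname{acc}(h)=\max_{\sigma\in S_k}\frac1k\sum_a m_a\big(\mathbb 1\{h=\sigma(a)\}\big).
$$
We write $\operatorname{acc}_G(h)$ for the same quantity computed on the non-isolated nodes of $G$. *Ordinary accuracy* uses the weights $\pi_a$ in place of $1/k$.

**Definition 2** (Kearns, 1998). An *$(N,\tau,L)$-learner* makes at most $N\ge1$ adaptive queries $\phi(T,y)\in[0,1]$ of depth $L$, and then outputs a classifier of depth $L$. An output is *valid* if it comes from a run in which every answer is within $\tau$ of $\mathbb E[\phi(T,y)\mid D\ge1]$.

Any random seed is fixed in advance. After rescaling, each coordinate of a bounded loss gradient is a query. The definition therefore covers supervised gradient methods that tolerate small gradient errors, for any local architecture and loss.

### 3.3 Motivation and Problem Formulation

Given a learner and one unlabelled graph, we want a classifier as accurate as a valid output. Since
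$$
\mathbb E[\phi\mid D\ge1]=\sum_a\pi_a\,m_a(\phi(\cdot,a)),
$$
the central task is to estimate class means. We cannot start by estimating the model, because it need not be identifiable. Classes may look alike, or differ only through a function that the learner discovers late in its run.

## 4 Proposed Method

Throughout this section the model is $\Lambda$-regular, except in Theorem 4.

**Removing the degree bias.** Nodes reached along edges have the biased law $\mu_a$. We correct this by grafting. Let $U\oplus V$ be the tree $U$ with $V$ attached as a new branch of its root. For a $[0,1]$-valued function $g$, define
$$
g^\sharp(U,V)=\frac{g(U\oplus V)}{\text{root degree of }U\oplus V}.
$$

**Lemma 2.** *If $U\sim\mu_a$ and $V\sim\bar\mu_a$ are independent, then $\mathbb E\,g^\sharp(U,V)=\gamma_a m_a(g)$, where $\gamma_a\in[1/\kappa,1]$ does not depend on $g$.*

*Proof.* Given $y=a$, $t$ and $x$, the Poisson law satisfies
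$$
\frac{t\,\Pr(D=j)}{j+1}=\frac{\Pr(D=j+1)}{d_a}.
$$
Attaching $V$ to a root with $j$ branches gives $j+1$ independent branches of law $\bar\mu_a$. Summing over $j\ge0$ and averaging over $(t,x)$ gives
$$
\mathbb E\,g^\sharp(U,V)=\frac{\mathbb E[g(T)\mathbb 1\{D\ge1\}\mid y=a]}{d_a\,\mathbb E[t\mid y=a]}.
$$
Hence $\gamma_a=\Pr(D\ge1\mid y=a)/\mathbb E[D\mid y=a]$. ∎

**Extrapolating a walk to length zero.** In a branch $V$, place a walker at the root at time 1. At each step it moves to a uniformly random child, and it dies if there is none. Let $U_j$ be the subtree rooted at its position at time $j$. For an integer $r\ge1$, write $1-(1-z^2)^r=\sum_{j=1}^{2r}\alpha_jz^j$ and define
$$
Z_g(V,V')=\sum_{j=1}^{2r}\alpha_j\,\mathbb E_{\rm walk}\big[\mathbb 1\{\text{alive at time }j\}\;g^\sharp(U_j,V')\big].\tag{1}
$$
This statistic uses no labels, and $|Z_g|\le2^r$.

**Lemma 3.** *If $V,V'\sim\bar\mu_a$ are independent, then*
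$$
|\mathbb E Z_g(V,V')-\beta_am_a(g)|\le\kappa e^{-r/\kappa},
$$
*where $\beta_a\in[1/\kappa,\kappa]$ does not depend on $g$ or $r$.*

*Proof.* Let $s_b\ge1/\kappa$ be the probability under $\mu_b$ that the root has a child, and put $M=\operatorname{diag}(s)K$. By the branching property, the walker is alive and in class $b$ at time $j$ with probability
$$
(KM^{j-1})_{ab}=(M^j)_{ab}/s_a .
$$
Given this event, $U_j$ has law $\mu_b$ and is independent of $V'$. Therefore
$$
\mathbb EZ_g=\frac1{s_a}\sum_b\big[I-(I-M^2)^r\big]_{ab}\ \mathbb E_{U\sim\mu_b,\,V'\sim\bar\mu_a}\,g^\sharp(U,V').
$$

Now $M=D_1PD_2$, where $D_1=\operatorname{diag}(s_a/d_a)$ and $D_2=\operatorname{diag}(\nu_a)$ have diagonal entries in $[1/\kappa,\kappa]$. Conjugation by $(D_2D_1^{-1})^{1/2}$ turns $M$ into the symmetric matrix $(D_1D_2)^{1/2}P(D_1D_2)^{1/2}$. Its eigenvalues are real and have modulus at least $1/\kappa$. They have modulus at most 1 because $M$ is substochastic. Every entry of $(I-M^2)^r$ is thus at most $\kappa e^{-r/\kappa}$ in modulus. Lemma 2 gives the claim with $\beta_a=\gamma_a/s_a$. ∎

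**Estimating the class means.** Given a node's class, disjoint pairs of its branches yield independent copies of (1). Their products reveal the moments of a mixture with $k$ atoms. Appendix B turns this into the following procedure.

**Proposition 1.** *Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of depth $L$. Let $0<\delta\le\frac12$ and $p\ge(2^L/\delta)^\kappa\log(2|\mathcal F|)$. There is a label-free procedure $\mathrm{Means}(g_1,\dots,g_j)$, returning $k$ points of $\mathbb R^j$, such that the following holds with probability at least $1-\delta$. For all $j\le2k$ and $g_1,\dots,g_j\in\mathcal F$:*

- *every class vector $(m_a(g_1),\dots,m_a(g_j))$ is within $\delta$ of a returned point;*
- *every returned point is within $\delta$ of a class vector.*

**Answering the learner.** These points carry no class names, and their multiplicities may be wrong. We therefore give each class a *fingerprint*, which is a short list of pairs (function, estimated mean). When a fingerprint leaves an answer ambiguous, we try every possibility. Each correct guess rules out another class, so few guesses are needed.

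> **Algorithm 1: Label removal**
>
> **Require:** the unlabelled graph, a learner, $k$, $\Lambda$, $\varepsilon$. Set $\delta=1/\lceil11/\varepsilon\rceil$.
>
> 1. For each probability vector $\hat\pi$ with entries in $\lceil k/\delta\rceil^{-1}\mathbb Z$, start a run of the learner with $k$ empty fingerprints.
> 2. On a query $\phi$, treat each $a\in[k]$ in turn. Let $g=\phi(\cdot,a)$, and let $(g_1,v_1),\dots,(g_j,v_j)$ be the fingerprint of $a$. The *candidates* are the points of $\mathrm{Means}(g_1,\dots,g_j,g)$ whose first $j$ coordinates are within $2\delta$ of $(v_1,\dots,v_j)$.
>    - If there are none, discard the run.
>    - If their last coordinates span at most $8\delta$, let $u_a$ be any of these coordinates.
>    - Otherwise, split the run into one copy per candidate. Let $u_a$ be that candidate's last coordinate, and append $(g,u_a)$ to the fingerprint. Discard any run in which a fingerprint reaches length $k$.
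> 3. Answer the query with the multiple of $\delta$ in $[0,1]$ nearest to $\sum_a\hat\pi_au_a$.
> 4. Apply Select to the outputs of all completed runs.

**Choosing an output.** For each classifier $h$ in a list, Select calls $\mathrm{Means}(\mathbb 1\{h=1\},\dots,\mathbb 1\{h=k\})$. It keeps a maximal subset $z^1,\dots,z^{k'}$ of the returned points with pairwise distances above $2\delta$, and sets
$$
\psi_h(c)=\arg\max_i z^i_c,\qquad \operatorname{score}(h)=\frac1k\sum_{c=1}^k\max_iz^i_c .
$$
It returns $\psi_h\circ h$ for an $h$ of highest score.

**Accuracy Analysis.**

**Theorem 1.** *Fix $k$ and $\Lambda$. Take any $\Lambda$-regular model, any $(N,\tau,L)$-learner and $0<\varepsilon\le\min(\tau,\frac12)$. Suppose that*
$$
p\ge N\,(2^L/\varepsilon)^\kappa .
$$
*Algorithm 1 makes at most $\varepsilon^{-\kappa}$ runs of the learner. With probability at least $1-\varepsilon$, one run gives a valid output $h^\circ$, and the returned classifier $\hat h$ satisfies*
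$$
\operatorname{acc}(\hat h)\ge\operatorname{acc}(h^\circ)-\varepsilon,\qquad|\operatorname{acc}_G(\hat h)-\operatorname{acc}(\hat h)|\le\varepsilon .
$$

**Theorem 2.** *Take a $\Lambda$-regular model, a finite family $\mathcal H$ of depth-$L$ classifiers and $0<\varepsilon\le\frac12$. Suppose $p\ge(2^L/\varepsilon)^\kappa\log(2|\mathcal H|)$. With probability at least $1-\varepsilon$, simultaneously for all nonempty lists $\mathcal H'\subseteq\mathcal H$, the output $\hat h$ of Select satisfies*
$$
\operatorname{acc}(\hat h)\ge\max_{h\in\mathcal H'}\operatorname{acc}(h)-\varepsilon,\qquad|\operatorname{acc}_G(\hat h)-\operatorname{acc}(\hat h)|\le\varepsilon .
$$

The constant $\kappa$ does not depend on the feature dimension or the feature laws.

*Proof of Theorem 2.* Take $\delta$ as in Algorithm 1. Work on the event of Proposition 1 for the functions $\mathbb 1\{h=c\}$ with $h\in\mathcal H$.

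Fix $h$. Every class vector is within $3\delta$ of a kept point, so $\operatorname{acc}(h)\le\operatorname{score}(h)+3\delta$.

Each kept point $z^i$ is within $\delta$ of the vector of some class $a(i)$. These classes are distinct, because the kept points are more than $2\delta$ apart. Matching cluster $i$ with class $a(i)$ gives
$$
\operatorname{acc}(\psi_h\circ h)\ge\frac1k\sum_c m_{a(\psi_h(c))}(\mathbb 1\{h=c\})\ge\operatorname{score}(h)-\delta .
$$
Select therefore loses at most $4\delta\le\varepsilon$.

For the second bound, apply Lemma 1 with tolerance $\delta/\kappa$ to all functions $\mathbb 1\{y=a,\ D\ge1,\ \psi\circ h=c\}$, where $\psi:[k]\to[k]$. Constant maps $\psi$ give the class sizes, and $\Pr(y=a,D\ge1)\ge1/\kappa$. Taking ratios proves the bound. The total failure probability is at most $2\delta$. ∎

*Proof of Theorem 1.* Each answer has $1+1/\delta$ possible values. The queries and outputs that can ever occur thus form a family of size at most $(1+1/\delta)^{N+1}$, fixed before the graph is drawn. Apply Proposition 1 to all the functions $\phi(\cdot,a)$, and the proof of Theorem 2 to all the outputs. The assumption on $p$ suffices, and the total failure probability is at most $3\delta\le\varepsilon$.

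A surviving run splits at most $k(k-1)$ times, into at most $k$ copies each time. There are at most $(k/\delta+2)^k$ choices of $\hat\pi$. Including discarded runs, this gives at most $\varepsilon^{-\kappa}$ runs.

We now exhibit a valid run. Start with $\|\hat\pi-\pi\|_1\le\delta$. We maintain $|m_a(g_i)-v_i|\le\delta$ for every pair in the fingerprint of $a$. A returned point within $\delta$ of the vector of class $a$ is then always a candidate. At a split we follow that candidate, which preserves the invariant. With or without a split, $|u_a-m_a(g)|\le9\delta$. Each answer is therefore correct within $11\delta\le\tau$.

It remains to show that this run is not discarded. Let
$$
E_a=\{b:\ |m_b(g_i)-v_i|\le3\delta\ \text{ for every pair in the fingerprint of }a\}.
$$
This set starts as $[k]$ and always contains $a$. Every candidate is within $\delta$ of the vector of a class in $E_a$.

At a split, the last coordinates span more than $8\delta$, so one of them is more than $4\delta$ from $u_a$. The corresponding class $b\in E_a$ has $|m_b(g)-u_a|>3\delta$. It leaves $E_a$ when $(g,u_a)$ is appended. The fingerprint of $a$ thus grows at most $k-1$ times.

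The run ends with a valid output $h^\circ$, and Theorem 2 completes the proof. ∎

**Complexity Analysis.** Means inspects balls of radius $L+O(\log(1/\varepsilon))$ and searches a grid of size $\varepsilon^{-\kappa}$. A ball of radius $\ell$ has at most $2\Delta^{\ell+1}$ edges in expectation, with $\Delta=\Lambda^3$. Apart from running the learner, Algorithm 1 therefore uses $Np\,(2^L/\varepsilon)^\kappa$ arithmetic operations and function evaluations in expectation.

**Consistency Analysis at Bounded Degree.** Let $\operatorname{acc}^*$ be the supremum of $\operatorname{acc}(h)$ over classifiers of all finite depths. It is the Bayes accuracy on $T$ when $\Pi$ and $P$ are known. No finite-depth GNN exceeds it, however it was trained.

**Theorem 3.** *Let the features lie in $\mathbb R^n$, with $n$ fixed. There is an algorithm, given only $k$ and the unlabelled graph, with the following property. In every model that is $\Lambda$-regular for some $\Lambda$, it takes expected time $O(p\log p)$, and*
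$$
\operatorname{acc}_G(\hat h)\to\operatorname{acc}^*\quad\text{in probability as }p\to\infty .
$$
*If the $k$ laws of $T$ given $\{y=a,D\ge1\}$ are distinct, a variant does the same for ordinary accuracy.*

The proof is in Appendix C.

**Necessity of an Invertible Block Matrix.** A zero row of $P$ describes a class of isolated nodes, so we exclude that case.

**Theorem 4.** *Let $P$ be singular with no zero row, and let $\varepsilon>0$. There is a finite family of models with block matrix $P$ and a small positive average degree, differing only in their feature laws, such that:*

1. *there is one learner whose valid outputs all have accuracy at least $\frac3{2k}$, on every member;*
2. *for every $p$, every procedure that maps the unlabelled graph to a classifier of any finite depth has expected accuracy at most $\frac1k+\varepsilon$ on some member.*

The proof is in Appendix D. These models have positive class proportions and finitely many positive degree parameters, so they fail regularity only through $\det P=0$.

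## 5 Integrating with GNNs

For one supervised loss, the labels can be removed in a single run. Let $f_\theta$ be a depth-$L$ GNN with outputs in the probability simplex of $\mathbb R^k$. For an edge $ij$, let $C_{i\to j}$ be its output at $i$ after that edge is deleted. On tree-shaped neighbourhoods, non-backtracking networks compute such messages directly. Define the coarsened adjacency matrix, the coarsened modularity matrix and the loss by
$$
O=\frac1{2e}\sum_i\sum_{j\sim i}C_{i\to j}C_{j\to i}^{\top},\qquad B_C=O-(O\mathbf 1)(O\mathbf 1)^\top,
$$
$$
\mathcal L_G(\theta)=-\tfrac12\log|\det(B_C+J)| .
$$
Bhatia et al. (2024) take the trace of a coarsened modularity matrix and the log-determinant of a coarsened Laplacian. Here the log-determinant is applied to the modularity matrix itself.

Let $R(\theta)_{ac}=\mu_a(f_{\theta,c})$ be the confusion matrix of the network against the true classes, with nodes weighted by $t$. The supervised loss of Xu et al. (2019) is, up to an additive constant, $\mathcal L_{\rm sup}(\theta)=-\log|\det R(\theta)|$. For $k=2$ we have $|\det R|=|R_{11}+R_{22}-1|$, so minimizing it maximizes weighted balanced accuracy.

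**Theorem 5.** *Take a $\Lambda$-regular model and put $\Omega_{ab}=\nu_aP_{ab}\nu_b/(\nu^\top P\nu)$. Whenever $\det R(\theta)\ne0$,*
$$
\mathcal L_G(\theta)\to\mathcal L_{\rm sup}(\theta)-\tfrac12\log(k|\det\Omega|)\quad\text{in probability as }p\to\infty.
$$
*Suppose also that the first two derivatives of $f_\theta$ in $\theta$ are bounded on compact parameter sets, uniformly over inputs. Let $\theta_0,\dots,\theta_N$ be gradient descent iterates for $\mathcal L_{\rm sup}$, with every $R(\theta_j)$ invertible. Then the first $N$ iterates for $\mathcal L_G$, with the same start and step sizes, converge to them in probability.*

*Proof.* The symmetric matrix $B_C$ has zero row sums, so $\det(B_C+J)$ is $k$ times its leading principal minor of order $k-1$. In $O$, add all other rows to the last row, and then all other columns to the last column. The corner entry becomes 1, and its Schur complement is the leading block of $B_C$. Hence $\det(B_C+J)=k\det O$.

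The sum $\sum_{j\sim i}C_{i\to j}C_{j\to i}^\top$ has depth $L+1$. Its entries are bounded by the degree of $i$, whose second moment is bounded. Lemma 1 thus applies after truncation. By the Mecke formula for Poisson processes, the expectation of this sum on $T$ is
$$
\mathbb E\Big[t\,f_\theta(T)\sum_bP_{yb}\nu_b\,\mu_b(f_\theta)^\top\Big]=\sum_{a,b}\nu_aP_{ab}\nu_b\,\mu_a(f_\theta)\mu_b(f_\theta)^\top .
$$
Since $2e/p\to\nu^\top P\nu$, we obtain $O\to R^\top\Omega R$. Taking determinants proves the first claim.

The same argument gives $\nabla O\to\nabla(R^\top\Omega R)$ at each fixed $\theta$. Both $O$ and $\nabla O$ are averages over edges, so they are Lipschitz on compact sets with deterministic constants. If $\hat\theta_j\to\theta_j$, it follows that $\nabla\mathcal L_G(\hat\theta_j)\to\nabla\mathcal L_{\rm sup}(\theta_j)$. Induction on $j$ finishes the proof. ∎

The unknown block matrix enters this loss only through an additive constant and the network's own confusion matrix. Modularity behaves differently. With $\omega=\Omega\mathbf 1$, its limit is $\operatorname{tr}\big(R^\top(\Omega-\omega\omega^\top)R\big)$. A constant classifier maximizes this whenever $\Omega-\omega\omega^\top$ is negative semidefinite.

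## 6 Discussion

**Performance.** With an invertible block matrix, any positive density of edges replaces the training labels of a local statistical-query learner. No detectability threshold enters the result.

**Efficiency.** The required graph size is linear in the number of queries. The exponent $\kappa$ is large, so Algorithm 1 is a theoretical reduction. The loss of Section 5 is the version suited to implementation. We report no experiments.

**Limitations.** We compare with local classifiers that use labels only in training. Non-local methods, or methods given labels as inputs at test time, can do better. Theorems 1–3 do not cover isolated nodes, and we do not treat heavy-tailed degree parameters. For learners outside the statistical-query model, Theorem 2 gives a statistical guarantee but no efficient search. Theorem 5 transfers a training trajectory and does not assert that it reaches a global optimum.

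# Appendix

## A Proof of Lemma 1 (Local averages)

Set
$$
\eta=\delta^2/24,\qquad b=\lceil2\Delta^\ell/\eta\rceil,\qquad q=\big\lfloor\eta p/(8b^2\Delta^{2\ell+2})\big\rfloor .
$$
Call the nodes $1,\dots,q$ *roots*, and call $(y,t,x)$ the *type* of a node.

**Sampling.** By exchangeability, the balls of the roots behave as a sample without replacement from all $p$ balls. By Hoeffding's inequality, the average of a given $g$ over the roots is within $\delta/4$ of its average over all nodes, except with probability $2e^{-q\delta^2/8}$.

**Exploration.** Put all non-roots in a pool. For each root $i$ in turn, reveal its type and explore breadth-first to depth $\ell$. To expand a node, test its pairs with pool nodes one at a time. When an edge is found, remove the new node from the pool and reveal its type. Abort if the current tree reaches $b+1$ nodes. Call the result $T_i$, and put $g(T_i)=0$ after an abort. At most $n_0=2qb$ nodes are ever outside the pool.

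Given the history, the pool nodes have independent types. Each type has law $\Pi$ reweighted by the probability of that node's negative tests, which lies in $[1-\Delta n_0/p,1]$. Its density with respect to $\Pi$ is thus within $2\Delta n_0/p$ of 1.

When a node is expanded, none of its pairs with the pool has been tested. The types of its pool neighbours therefore come from independent trials, each with success probability at most $\Delta/p$. By Le Cam's inequality, they form a Poisson process up to total variation error $\Delta^2/p$. The intensity differs from that in $T$ by at most $3\Delta^2n_0/p$ in $L^1$.

At most $b$ nodes are expanded for each root. By Markov's inequality, $T$ has more than $b$ nodes within depth $\ell$ with probability at most $\eta$. Given the past, $T_i$ is thus within total variation distance
$$
4b\Delta^2n_0/p+\eta\le2\eta
$$
of $T$ truncated at depth $\ell$. By the Azuma–Hoeffding inequality, $q^{-1}\sum_ig(T_i)$ is within $2\eta+\delta/4\le\delta/2$ of the expectation on $T$, except with probability $2e^{-q\delta^2/8}$.

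**Comparison.** The tree $T_i$ is the true ball of $i$ unless one of three events occurs. Counting paths bounds each of them.

- The ball has more than $b$ nodes. This has probability at most $\eta$.
- The ball contains a cycle. This has probability at most $4\ell\Delta^{2\ell+1}/p\le\eta$.
- Another root lies within distance $2\ell$. This has probability at most $2\Delta^{2\ell}q/p\le\eta$.

By Markov's inequality, at most $\delta q/4$ roots are affected, except with probability $12\eta/\delta=\delta/2$. This event does not depend on $g$.

The three errors sum to at most $\delta$. For $c_0$ large enough, $4|\mathcal G|e^{-q\delta^2/8}\le\delta/2$, and a union bound completes the proof. ∎

## B Proof of Proposition 1 (Class means)

Put $g_0\equiv1$ and $w_a=\Pr(y=a,D=4k)$. Fix $\kappa_0=\kappa_0(k,\Lambda)$ such that $w_a\ge1/\kappa_0$ and $\beta_a\in[1/\kappa_0,\kappa_0]$. Let $\delta_1=\delta/(8\kappa_0)$.

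Let $z_a\in\mathbb R^{j+1}$ have coordinates $\mathbb EZ_{g_i}(V,V')$ for $i=0,\dots,j$, with $V,V'\sim\bar\mu_a$ independent. By Lemma 3, some $r\le\kappa\log(1/\delta)$ ensures that
$$
\big\|z_a-\beta_a\,(1,m_a(g_1),\dots,m_a(g_j))\big\|\le\delta_1 .\tag{2}
$$

**Moments.** For indices $i_1,\dots,i_u$ with $0\le u\le2k$, define a function $H$ of depth $2r+L$. It is zero unless the ball is a tree whose root has degree $4k$. In that case it is the average, over all orderings $V_1,\dots,V_{4k}$ of the branches, of
$$
\prod_{v=1}^uZ_{g_{i_v}}(V_{2v-1},V_{2v}).
$$
The branches are i.i.d. given the root's class and degree, so
$$
\mathbb EH(T)=\sum_aw_a\prod_{v=1}^u z_{a,i_v}.
$$
These are all the moments of degree at most $2k$ of the measure with mass $w_a$ at $z_a$.

We have $|H|\le2^{2kr}$. Over all choices from $\mathcal F$, there are at most $(|\mathcal F|+2)^{2k}$ such functions. Let $\zeta=\delta_1^{2k}/\kappa_1$, with $\kappa_1=\kappa_1(k,\Lambda)$ chosen below. After rescaling, Lemma 1 shows that the node averages of all these functions are within $\zeta$ of their expectations, with probability at least $1-\delta$. The bound on $p$ suffices because $r\le\kappa\log(1/\delta)$.

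**Fitting.** Search a grid of mesh $\zeta$ over weights $\hat w_a\in[1/\kappa_0,1]$ and atoms $\hat z_a\in[-\kappa_0-1,\kappa_0+1]^{j+1}$, for $a\in[k]$. Minimize the largest difference from the estimated moments. The true parameters lie in this box, so the fitted and true moments differ by at most $\kappa\zeta$.

The polynomial $\prod_b\|z-\hat z_b\|_2^2$ is nonnegative, has degree $2k$ and bounded coefficients, and vanishes on the fitted atoms. Its integral against the true measure is therefore at most $\kappa\zeta$. For each $a$,
$$
\kappa_0^{-1}\min_b\|z_a-\hat z_b\|^{2k}\le\kappa\zeta .
$$
The same argument applies with the two measures exchanged. For $\kappa_1$ large enough, every true atom is within $\delta_1$ of a fitted atom, and conversely.

**Normalizing.** Return the points $(\hat z_{b,1},\dots,\hat z_{b,j})/\hat z_{b,0}$, using an arbitrary point if the denominator is zero. If $\|\hat z_b-z_a\|\le\delta_1$, then (2) gives $\hat z_{b,0}\ge1/(2\kappa_0)$ and
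$$
|\hat z_{b,i}-m_a(g_i)\hat z_{b,0}|\le4\delta_1 .
$$
The returned point is thus within $8\kappa_0\delta_1=\delta$ of the vector of class $a$. ∎

## C Proof of Theorem 3 (Consistency)

For integers $L\le j$, partition the radius-$L$ balls as follows. Balls with more than $j$ nodes form one cell. The others are grouped by isomorphism type after each feature is replaced by its dyadic cube of side $2^{-j}$ in $[-j,j)^n$, or by an overflow symbol. For fixed $L$, these finite partitions refine as $j$ grows and generate the Borel $\sigma$-field.

Let $\mathcal H_j$ consist of all classifiers that are constant on the cells of one of these partitions. It is finite. By martingale convergence, every finite-depth classifier is approximated in probability by members of $\mathcal H_j$. Hence $\max_{\mathcal H_j}\operatorname{acc}\to\operatorname{acc}^*$.

Apply Theorem 2 to $\mathcal H_j$ with $\Lambda=L=j$ and $\varepsilon=1/j$. Let $j=j(p)\to\infty$ slowly enough that the condition on $p$ holds and the bound on the expected cost is at most $p\log p$. This choice depends only on $k$ and $n$. Any fixed regular model is $j$-regular for large $j$, which proves the first claim.

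For ordinary accuracy, use Proposition 1 with $\delta=1/j$. Take $\mathcal F$ to contain $\mathbb 1\{D=4k\}$ and all $\mathbb 1\{h=c\}$ with $h\in\mathcal H_j$. Distinct class laws differ on some cell. Adding one separating indicator at a time, we find $k-1$ fixed indicators whose class vectors are pairwise distinct. They belong to $\mathcal F$ for large $j$.

Among all $(k-1)$-tuples from $\mathcal F$, choose one that maximizes the least distance between the points returned by Means. With probability tending to 1, its true class vectors are separated by a positive constant.

For each $h\in\mathcal H_j$, call Means on this tuple, the $k$ indicators of $h$, and $\mathbb 1\{D=4k\}$. By separation, the fitted atoms correspond one-to-one to the classes, and we index them accordingly. Integrating $\prod_{b\ne a}\|z-z_b\|_2^2$ against the true and fitted measures gives $\hat w_a-w_a\to0$, uniformly in $h$. Moreover,
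$$
\pi_a\propto w_a\big/m_a(\mathbb 1\{D=4k\}).
$$
We can therefore estimate $\pi_am_a(\mathbb 1\{h=c\})$ up to a permutation of the classes, with error $o(1)$ uniformly over $\mathcal H_j$. Return a classifier of highest estimated ordinary accuracy. The approximation argument above shows that it is asymptotically optimal, and Lemma 1 transfers its accuracy to $G$. ∎

## D Proof of Theorem 4 (Singular block matrices)

**The models.** Let $\rho_a=\sum_bP_{ab}>0$ and $\rho=\sum_a\rho_a$. For a small $d>0$, give class $a$ probability $\pi_a=\rho_a/\rho$ and degree parameter $t_a=\sqrt{d\rho}/\rho_a$. Put $W_{ab}=t_at_bP_{ab}$. Choose $v$ with $Pv=0$ and $\|v\|=1$. Then
$$
\sum_bW_{ab}\pi_b=d,\qquad\sum_bW_{ab}\pi_bv_b=0,\qquad\sum_b\pi_bv_b=0 .\tag{3}
$$
The models are indexed by $\theta\in\{\pm1\}^n$. A feature is a pair $(u,\xi)\in[n]\times\{\pm1\}$, with
$$
\Pr(u,\xi\mid y=a)=\frac{1+v_a\theta_u\xi}{2n}.
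$$

Let $\mu_0$ be the law of a Poisson$(d)$ tree with independent uniform features. By (3) and induction on depth, $\bar\mu_a=\mu_0$ for every $a$. Given $y=a$, the tree therefore has density $1+v_a\theta_u\xi$ with respect to $\mu_0$, where $(u,\xi)$ is the root's feature. Writing $\mathbb E_0$ for expectation under $\mu_0$ given $D\ge1$, we get
$$
\operatorname{acc}(h)=\frac1k+\frac1k\max_\sigma\ \mathbb E_0\big[v_{\sigma^{-1}(h)}\,\theta_u\xi\big].\tag{4}
$$

**With labels.** The query $\frac12(1+v_y\xi\,\mathbb 1\{u=i\})$ has mean $\frac12+\theta_i\,\mathbb E[v_y^2]/(2n)$. So $n$ queries of tolerance $\mathbb E[v_y^2]/(4n)$ determine $\theta$. The vector $v$ has entries of both signs. By (4), the classifier $\arg\max_av_a\theta_u\xi$ has accuracy at least
$$
\frac1k+\frac{\max_av_a-\min_av_a}{2k}\ge\frac3{2k}.
$$

**Without labels.** Let $\mathbb P_\theta$ be the law of the unlabelled graph. Let $\mathbb Q$ be the Erdős–Rényi law with edge probability $d/p$ and independent uniform features. Expanding the squared likelihood ratio over two copies of the classes gives
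$$
1+\chi^2(\mathbb P_\theta\|\mathbb Q)=\mathbb E\prod_{i<j}\Big(1+\frac{\Gamma(\omega_i,\omega_j)}p\Big),\qquad
\Gamma\big((a,a'),(b,b')\big)=\frac{(W_{ab}-d)(W_{a'b'}-d)}{d(1-d/p)} .
$$
Here the $\omega_i\in[k]^2$ are i.i.d. with law $\pi_a\pi_{a'}(1+v_av_{a'})$. By (3), this is a probability law, and $\Gamma$ has mean zero under it in each argument separately. For $d\le\frac12$ we also have $|\Gamma|\le cd$, where $c$ depends only on $P$.

Let $Y\in\mathbb R^{k^2}$ be the vector of centred counts of the $\omega_i$, divided by $\sqrt p$. The mean-zero property gives
$$
\frac1p\sum_{i<j}\Gamma(\omega_i,\omega_j)=\frac12Y^\top\Gamma Y-\frac1{2p}\sum_i\Gamma(\omega_i,\omega_i)\le cd\,(k^2\|Y\|_2^2+1).
$$
By Hoeffding's inequality, the coordinates of $Y$ are sub-Gaussian uniformly in $p$. Using $1+x\le e^x$, we conclude that $\chi^2\to0$ as $d\to0$, uniformly in $p$, $n$ and $\theta$. Fix $d$ so that every $\mathbb P_\theta$ is within total variation distance $\varepsilon/2$ of $\mathbb Q$.

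Draw $\theta$ uniformly. If the procedure receives a sample from $\mathbb Q$, its output $h$ is independent of $\theta$. For each $\sigma$, the expectation in (4) then has the form $n^{-1}\sum_i\theta_ib_i$, where the $b_i\in[-1,1]$ are independent of $\theta$. Its mean absolute value is at most $n^{-1/2}$. Summing over $\sigma$ and returning to $\mathbb P_\theta$, the expected accuracy averaged over $\theta$ is at most
$$
\frac1k+\frac{k!}{\sqrt n}+\frac\varepsilon2 .
$$
Taking $n\ge(2\,k!/\varepsilon)^2$ completes the proof. ∎
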